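# The Optimal Number of Block Updates in Multi-Block Nonconvex Optimization with Convex Regularizers and a Full-Row-Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic ADMMs of Huang, Chen and Huang (2019) minimize a smooth nonconvex loss plus $m$ convex regularizers subject to $Ax+\sum_jB_jy_j=c$. Their analysis treats $m$ as a constant. We determine the best possible dependence on $m$ when $A$ has full row rank, the dimension is unrestricted, and the cost is the number of *block calls*, that is, subproblems or evaluations involving one regularizer.

Let $N=L\Delta/\epsilon$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target squared residual. Suppose that $m\ge2$, $\|A^+B_j\|\le1$, and $N$ exceeds a constant plus $\log m$. Then the optimal cost is $\Theta(m^{3/2}N)$ for methods that visit the blocks in a fixed order, and for deterministic methods on finite sums. It is $\Theta(mN)$ for randomized methods. The lower bounds hold even when the loss and all matrices are known in full. The fixed-order and randomized optima are attained with $O(n+\sqrt nN)$ gradients of an $n$-term loss, independently of $m$. We also obtain the tight dependence on the matrix norms.

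Finally, a two-dimensional example with a suitable initial multiplier shows that the four ADMMs above need $\Omega(m^2N)$ block calls for every common scalar proximal weight. They need $\Omega(m^3N)$ if this weight does not grow with $m$.

## 1. Introduction

The alternating direction method of multipliers (ADMM) separates a loss from its regularizers and treats each regularizer through its own subproblem (Boyd et al., 2011). Its multi-block form addresses

$$
\min_{x,y_1,\dots,y_m}\ f(x)+\sum_{j=1}^m g_j(y_j)\qquad\text{s.t.}\qquad Ax+\sum_{j=1}^mB_jy_j=c. \tag{1}
$$

Here $f=\frac1n\sum_{i=1}^nf_i$ (finite-sum) or $f=\mathbb E_i f_i$ (online) is smooth and nonconvex, and each $g_j$ is convex. A basic case is the superposition constraint $x=y_1+\dots+y_m$, in which each part of a model has its own structural penalty.

Nonconvex ADMM was analyzed by Hong et al. (2016) and Jiang et al. (2019), among others. Huang, Chen and Huang (2019), abbreviated HCH, studied four stochastic versions: SPIDER-ADMM, online SPIDER-ADMM, SVRG-ADMM and SAGA-ADMM. For the first, they bound the number of incremental first-order oracle (IFO) calls by $O(n+\sqrt n\,\epsilon^{-1})$. For unconstrained sums of smooth losses, this order is now known to be optimal (Peng et al., 2026), and deterministic methods need order $n\epsilon^{-1}$ (Emmenegger et al., 2022).

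Problem (1) has a further size parameter, $m$. The constants of HCH contain a factor $m$, which they drop on the ground that it is small. Each of their iterations also solves $m$ subproblems. This leaves two questions:

- *How many block subproblems do these ADMMs need?*
- *How far can any method reduce this number, with or without a fixed block order?*

Table 1 gives our answers.

**Table 1.** Worst-case cost when $A$ has full row rank, $\|A^+B_j\|\le1$, and $N=L\Delta/\epsilon$ is large. The ADMM rows use the step sizes and penalties of HCH, with $G=I$ and proximal matrices $H_j$.

| Method | Block calls | Finite-sum IFO calls | Theorem |
|---|---|---|---|
| ADMMs of HCH, $H_j=LI$ | $\Omega(m^3N)$ | $\Omega(m^2\sqrt nN)$ for SPIDER-ADMM | 3 |
| ADMMs of HCH, any $H_j=\theta I$ | $\Omega(m^2N)$ | $\Omega(m\sqrt nN)$ for SPIDER-ADMM | 3 |
| Best deterministic method | $\Theta(m^{3/2}N)$ | $O(nN)$ | 1, 2 |
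| Best fixed-order method | $\Theta(m^{3/2}N)$ | $O(n+\sqrt nN)$ | 1, 2 |
| Best randomized method | $\Theta(mN)$ | $O(n+\sqrt nN)$ | 1, 2 |

The closest upper bound is due to Lan and Yang (2019). For a related multi-block problem, their RapDual method saves up to a factor $\sqrt m$ in block updates over its deterministic counterpart. That result compares two algorithms. We show that, for (1), no deterministic algorithm can close a gap of this size.

The closest lower bounds are those of Sun and Hong (2019) and Liu et al. (2025). They concern methods that obey a span rule, and their difficulty lies in the matrices and the loss. They give no bound on block calls once those data are known. The preprint arXiv:2612.32206 shows that deterministic methods need order $\epsilon^{-1}$ proximal calls, in our notation, for one regularizer even under higher-order smoothness. Woodworth and Srebro (2016) separate deterministic from randomized methods for convex finite sums. Sun and Ye (2021) and Xiao et al. (2019) show that particular deterministic orders are slow on convex quadratic problems.

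### Challenges and Contributions

A lower bound for block calls faces two obstacles. A method that knows the loss can read off anything hidden in it. Also, the multiplier is part of the output, so a method can shift error between the loss and the $m$ regularizers. Our contributions are as follows.

1. We prove lower bounds for deterministic, fixed-order and randomized methods, without a span assumption. The loss is explicit and public, and all hidden information lies in the regularizers.
2. We match these bounds up to universal constants for small $\epsilon$. The method combines known components, and its IFO cost does not depend on $m$ or on the matrices.
3. We give an explicit slow trajectory of the four ADMMs. It also shows that the constant in Theorem 1 of HCH, which is linear in $m$, must be at least quadratic.

### Notations

Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse. We write $y=(y_1,\dots,y_m)$, $g(y)=\sum_jg_j(y_j)$, and

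$$
C_j=-A^+B_j,\qquad C=[C_1,\dots,C_m],\qquad P=I-A^+A,\qquad N=L\Delta/\epsilon .
$$

Constants in $O$, $\Omega$ and $\Theta$ are universal.

## 2. Preliminaries

We use the stationarity criterion of HCH.

**Definition 1.** A random triple $(x,y,z)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal R(x,y,z)\le\epsilon$, where

$$
\mathcal R=\|\nabla f(x)-A^Tz\|^2+\sum_{j}\operatorname{dist}\big(B_j^Tz,\partial g_j(y_j)\big)^2+\Big\|Ax+\sum_jB_jy_j-c\Big\|^2 .
$$

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** There is a finite $\delta$ with $\|\nabla f_i(x)\|\le\delta$ for all $i$ and $x$.

**Assumption 3.** Every $g_j$ is proper, closed and convex. A feasible point $(x_0,y^0)$ is given, and $f(x_0)+g(y^0)-\inf f-\sum_j\inf g_j\le\Delta$.

**Assumption 4.** $A$ has full row rank, $\max_j\|C_j\|\le\kappa$, and $\|C\|\le\Lambda$, where $1\le\kappa\le\Lambda\le\kappa\sqrt m$.

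The value $\Lambda=\kappa\sqrt m$ is always admissible. It corresponds to bounding each $B_j$ separately, as HCH do.

HCH also allow a tall $A$ of full column rank. Their proof recovers $z$ from $A^Tz$, which requires full row rank, and we do not treat the tall case. Our hard instances have an invertible $A$, so they satisfy either rank condition.

**Definition 2.** A *block call* selects an index $j$ and obtains one of the following:

- $\arg\min_u\{g_j(u)+\psi(u)\}$ for a strongly convex quadratic $\psi$ of its choice;
- the value of $g_j$ at a point of its choice.

An algorithm accesses the regularizers only through block calls. It knows $A$, the $B_j$ and $c$, and linear algebra with them, including products with $A^+$, is not counted. It is *fixed-order* if its sequence of block indices is set in advance. All its other decisions may be adaptive and random.

A proximal step is one block call, and so is an ADMM block update with any $H_j\succ0$. All four methods of HCH are fixed-order. Deterministic algorithms may choose their blocks adaptively.

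## 3. Block-Accelerated SPIDER Method

The method keeps its iterates feasible and has no multiplier iteration. It uses the SPIDER estimator $v_k$ of Fang et al. (2018). As in Lan and Yang (2019), it applies an accelerated block solver to a sequence of strongly convex subproblems. At $(x_k,y^k)$ the subproblem is to minimize

$$
Q_k(\xi)=\varphi_k(\xi)+g(y^k+\xi)-g(y^k),\qquad \varphi_k(\xi)=\langle v_k,C\xi\rangle+2L\|C\xi\|^2+2L\|\xi\|^2 .
$$

We use the following result on the accelerated proximal coordinate gradient method (APCG).

**Lemma 1** (Lin, Lu and Xiao, 2015, strongly convex case). *Let $Q=\varphi+\Psi$, where $\Psi$ is proper, closed, convex and separable over $b$ blocks. Let $\varphi$ be $\lambda$-strongly convex, with each block gradient $\bar L$-Lipschitz in its own block. Each APCG iteration takes one proximal step on a uniformly random block. From any $\xi_0\in\operatorname{dom}\Psi$,*

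$$
\mathbb E\,Q(\xi_t)-Q(\xi^*)\le\Big(1-\tfrac1b\sqrt{\lambda/\bar L}\Big)^t\Big(Q(\xi_0)-Q(\xi^*)+\tfrac\lambda2\|\xi_0-\xi^*\|^2\Big),
$$

*where $\xi^*$ minimizes $Q$.*

For $Q_k$ we have $\lambda=4L$. Define a routine HALVE in two versions.

- **Random version.** Run $\lceil2\kappa m\rceil$ iterations with $b=m$ and $\bar L=8L\kappa^2$.
- **Sweep version.** Run $\lceil2\Lambda\rceil$ iterations with $b=1$ and $\bar L=8L\Lambda^2$. This version is deterministic, and each iteration calls the blocks $1,\dots,m$ once.

The last factor in Lemma 1 is at most twice the initial gap, and $2e^{-\sqrt2}<1/2$. So both versions at least halve the expected optimality gap.

**Algorithm 1 (Block-accelerated SPIDER)**

1. **Input:** $K$, $q$, and, in the online case, $b_1$.
2. **For** $k=0,\dots,K-1$:
   - If $q$ divides $k$, set $v_k=\nabla f(x_k)$. In the online case, average $b_1$ sampled gradients instead.
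   - Otherwise, draw $q$ independent indices $\mathcal I_k$ and set $v_k=v_{k-1}+\frac1q\sum_{i\in\mathcal I_k}(\nabla f_i(x_k)-\nabla f_i(x_{k-1}))$.
   - Run HALVE on $Q_k$ from $0$ to obtain $\xi^k$.
   - Set $y^{k+1}=y^k+\xi^k$ and $x_{k+1}=x_k+C\xi^k-Pv_k/(4L)$.
3. Draw $k$ uniformly from $\{0,\dots,K-1\}$. Starting from $0$, apply HALVE to $Q_k$ successively $\lceil\log_2(8\Lambda^2)\rceil$ times to obtain $\tilde\xi$.
4. Take one proximal gradient step on $Q_k$ from $\tilde\xi$, with step size $1/(8L\Lambda^2)$, to obtain $\hat\xi$.
5. **Output:** $\hat x=x_k+C\hat\xi$, $\ \hat y=y^k+\hat\xi$, $\ \hat z=(A^+)^T(v_k+4LC\hat\xi)$.

## 4. A Hard Family with a Known Loss

We borrow three ideas. The chain of stages comes from Carmon et al. (2020). Stretching each stage by a linear path comes from Sun and Hong (2019). Withholding the next link from components that were just queried comes from Woodworth and Srebro (2016).

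The new element is a loss that passes a direction from one stage to the next without containing that direction. One-sided regularizers supply the directions and fix their signs.

We describe one *group* of $2\mu$ blocks, divided into an odd team and an even team of size $\mu$. Fix integers $T\ge1$, $1\le s\le\mu$ and $D\ge2$, and a number $\beta\in[\kappa/2,\kappa]$. Put

$$
w=\lceil2\kappa\sqrt s\rceil,\qquad \varepsilon_0=\tfrac1{50},\qquad M=13\kappa\sqrt T,\qquad \tau=\frac{\varepsilon_0\beta}{2w^{3/2}} .
$$

Then $2\le w\le6\beta\sqrt s$.

**The loss.** The variable $x$ has stages $x^1,\dots,x^T$. Stage $t$ has slots $x^{t,0},\dots,x^{t,w}\in\mathbb R^D$. Let $h_r(u)$ equal $\frac12\|u\|^2$ for $\|u\|\le r$ and $r\|u\|-r^2/2$ otherwise. Its gradient is the projection onto the ball of radius $r$. Fix a public unit vector $u_0$, set $x^{0,w}=u_0$, and define

$$
\bar f(x)=\sum_{t=1}^T\Big[h_6(x^t)-4h_1\big(x^{t,0}+x^{t-1,w}\big)\Big]. \tag{2}
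$$

**The atoms.** Let $u_1,\dots,u_{Tw}$ be unit vectors in $\mathbb R^D$. For $e=(t-1)w+k$ with $1\le k\le w$, the atom $a_e$ is supported on slots $(t,k-1)$ and $(t,k)$. Its two entries are

$$
\big(u_{e-1}/\sqrt w,\ u_e\big)\ \text{ if }k=1,\qquad \big(-u_{e-1},\ u_e\big)\ \text{ if }1<k<w,\qquad \big(-u_{e-1},\ u_e/\sqrt w\big)\ \text{ if }k=w .
$$

Thus $\|a_e\|^2\le2$, and atoms whose indices have the same parity are orthogonal.

**The regularizers.** The *team of $e$* is the team with the parity of $e$. Atom $e$ is held by a set $S_e$ of exactly $s$ blocks from its team. Define

$$
W_j=\{p:\ \|p\|\le M,\ \langle p,a_e\rangle\le\tau\text{ whenever }j\in S_e\},\qquad \bar g_j(y_j)=\max_{p\in W_j}\langle p,y_j\rangle. \tag{3}
$$

Each $\bar g_j$ is convex, Lipschitz, nonnegative and zero at the origin. Its subdifferential is the set of maximizers in (3).

The group problem is to minimize $\bar f(x)+\sum_j\bar g_j(y_j)$ subject to $x-\beta\sum_jy_j=0$, starting from the origin.

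## 5. Complexity Analysis

All proofs are in Appendix A.

### 5.1. Analysis of Block-Accelerated SPIDER

Let $\varsigma=0$ in the finite-sum case and $\varsigma=\delta^2/b_1$ in the online case.

**Lemma 2.** *Under Assumptions 1–4, put $\Gamma_k=-\min Q_k\ge0$ and*

$$
\Phi_k=\tfrac12\Gamma_k+\tfrac1{8L}\|Pv_k\|^2+\tfrac1{2L}\|v_k-\nabla f(x_k)\|^2 .
$$

*Then $\sum_{k<K}\mathbb E\,\Phi_k\le\Delta+K\varsigma/L$.*

**Theorem 1.** *Let Assumptions 1–4 hold, let $N\ge1$, and take $K=\lceil360N\rceil$. For finite sums take $q=\lceil\sqrt n\rceil$. In the online case take $b_1=\lceil360\delta^2/\epsilon\rceil$ and $q=\lceil\sqrt{b_1}\rceil$. Then Algorithm 1 returns an $\epsilon$-stationary point. Its number of block calls is*

$$
O\big(m\Lambda(N+\log\Lambda)\big)\ \text{ in the sweep version},\qquad O\big(m\kappa(N+\log\Lambda)\big)\ \text{ in the random version}.
$$

*Both versions use $O(n+\sqrt nN)$ IFO calls for finite sums and $O(b_1+\sqrt{b_1}N)$ online. The sweep version is fixed-order. For finite sums it has a deterministic variant with the same order of block calls and $O(nN)$ IFO calls.*

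**Remark 1.** These are the IFO orders $n+\sqrt n\,\epsilon^{-1}$ and $\epsilon^{-3/2}$ of HCH, now with constants independent of $m$, $A$ and the $B_j$.

### 5.2. Lower Bounds for Arbitrary Methods

**Lemma 3.** *The loss (2) has a $9$-Lipschitz gradient, $\|\nabla\bar f\|\le12\sqrt T$, and $\bar f(0)-\inf\bar f\le20T$. For every choice of the $u_e$ and $S_e$, if the residual of the group problem at $(x,y,z)$ is at most $\varepsilon_0^2$, then slot $(T,w)$ of $\sum_jy_j$ is a positive multiple of $u_{Tw}$.*

**Theorem 2.** *Let $m\ge2$, $1\le\kappa\le\Lambda\le\kappa\sqrt m$ and $N\ge2\cdot10^6$. Consider either class of algorithms:*

- *(a) deterministic or fixed-order algorithms making at most $10^{-9}m\Lambda N$ block calls;*
- *(b) randomized algorithms making at most $10^{-9}m\kappa N$ block calls.*

*For each class there are a loss $f$ and constraint data, depending only on the parameters, with the following property. Every algorithm in the class, even when given these data in full, fails to return an $\epsilon$-stationary point for some Lipschitz regularizers. The resulting instance satisfies Assumptions 1–4 with $f_i=f$ for all $i$ and $\delta^2\le L\Delta$.*

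*If $m$ is even and $\Lambda=\kappa\sqrt m$, the constraint in both cases is $\frac L9\big(x-\kappa\sum_jy_j\big)=0$.*

Theorems 1 and 2 give the following characterization.

**Corollary 1.** *Let $m\ge2$ and $N\ge\max\{2\cdot10^6,\log\Lambda\}$. Over all dimensions and all instances satisfying Assumptions 1–4, the least sufficient number of block calls is*

- *$\Theta(m\Lambda N)$ for fixed-order algorithms, and for deterministic algorithms on finite sums;*
- *$\Theta(m\kappa N)$ for randomized algorithms.*

**Remark 2.** Randomizing the block order gains a factor of order $\Lambda/\kappa$, which is $\sqrt m$ for superposition. No deterministic selection rule obtains this gain, whatever it computes about the loss.

A parallel method that calls each block at most once per round becomes fixed-order after padding its rounds. It therefore needs $\Omega(\Lambda N)$ rounds, even if it is randomized.

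### 5.3. Analysis of the Existing Stochastic ADMMs

Take $A=I$, $B_j=-\kappa I$ and $c=0$, with proximal matrices $G=I$ and $H_j=\theta I$. Let

$$
\mathcal L_\rho=f(x)+g(y)-\Big\langle z,x-\kappa\sum_jy_j\Big\rangle+\frac\rho2\Big\|x-\kappa\sum_jy_j\Big\|^2 .
$$

An iteration of each method of HCH first minimizes $\mathcal L_\rho+\frac\theta2\|y_j-y_j^k\|^2$ over $y_j$, for $j=1,\dots,m$ in turn. It then determines $x_{k+1}$ and $z_{k+1}$ from

$$
z_{k+1}=z_k-\rho\Big(x_{k+1}-\kappa\sum_jy_j^{k+1}\Big),\qquad z_{k+1}=v_k+\frac{x_{k+1}-x_k}\eta . \tag{4}
$$

The four methods differ only in the gradient estimate $v_k$. Their prescribed parameters all satisfy $\rho\eta\ge4$ and $\rho\ge L$.

Our example uses equally spaced directions, a known slow case for the cyclic Kaczmarz method (see, e.g., Oswald and Zhou, 2015).

**Lemma 4.** *Let $m\ge3$, $0<\omega<1$, $\phi=2\pi/m$ and $t_j=(-\sin j\phi,\cos j\phi)^T$. Put $\Pi=(I-\omega t_mt_m^T)\cdots(I-\omega t_1t_1^T)$. Some unit vector $v$ satisfies $\|v-\Pi v\|\le\min\{2,\,80/(m\omega)\}$.*

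**Theorem 3.** *Let $m\ge3$, $N\ge3$, $\kappa\ge1$, and $\theta,\rho,\eta>0$ with $\rho\eta\ge4$. Put $\omega=\rho\kappa^2/(\rho\kappa^2+\theta)$. There are an instance with $x,y_j\in\mathbb R^2$, satisfying Assumptions 1–4 with $\Lambda=\kappa\sqrt m$ and $\delta^2\le3\epsilon$, and an initial multiplier $z_0$, for which all four methods surely satisfy*

$$
\mathcal R(x_k,y^k,z_k)\ge2\epsilon\qquad\text{for all }\ k\le\frac{\rho\kappa^2m\Delta}{24\,\epsilon}\max\Big\{1,\frac{m\omega}{40}\Big\}.
$$

**Remark 3.** An iteration makes $m$ block calls. In SPIDER-ADMM with batch size $\sqrt n$, it also makes at least $\sqrt n$ IFO calls. This gives the first two rows of Table 1.

**Remark 4.** Take $L=\kappa=\theta=1$, $\eta=2/3$ and $\rho=\sqrt{170}$. In the notation of HCH, $\nu_{\max}=341m$, $\gamma=1$ and $R_0-R^*=O(\Delta)$, where we read $x_{-1}=x_0$ and use their bound for $R^*$. Their Theorem 1 then promises an $\epsilon$-stationary iterate within $O(mN)$ iterations. Theorem 3 shows that $\Omega(m^2N)$ are needed.

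The discrepancy arises because their proof bounds the residual of a single block and does not sum over the blocks. This point does not affect their orders in $n$ and $\epsilon$ for fixed $m$.

## 6. Conclusion

For convex regularizers, a full-row-rank $A$ with $\|A^+B_j\|\le1$, and small $\epsilon$, the dependence of the block cost on $m$ can be reduced to $m^{3/2}$ with a fixed order and to $m$ with a random order. Neither exponent can be lowered, and neither improvement costs extra gradients. Our bounds do not count linear algebra, and the characterization does not cover nonconvex regularizers or a tall $A$.

## Appendix A. Proofs

### A.1. Block-Accelerated SPIDER

**Proof of Lemma 2.** Since $AC_j=-B_j$ and $AP=0$, all iterates are feasible. Write

$$
p_k=x_{k+1}-x_k,\qquad e_k=v_k-\nabla f(x_k),\qquad F_k=f(x_k)+g(y^k).
$$

The vectors $C\xi^k$ and $Pv_k$ are orthogonal, so

$$
\langle v_k,p_k\rangle+2L\|p_k\|^2=\langle v_k,C\xi^k\rangle+2L\|C\xi^k\|^2-\tfrac1{8L}\|Pv_k\|^2 .
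$$

Smoothness and Young's inequality give $f(x_{k+1})-f(x_k)\le\langle v_k,p_k\rangle+L\|p_k\|^2+\frac1{2L}\|e_k\|^2$. Hence

$$
F_{k+1}-F_k\le Q_k(\xi^k)-\tfrac1{8L}\|Pv_k\|^2-L\|p_k\|^2+\tfrac1{2L}\|e_k\|^2. \tag{5}
$$

Because $Q_k(0)=0$, the conditional expectation of $Q_k(\xi^k)$ is at most $-\Gamma_k/2$.

If $q$ divides $k$, then $\mathbb E\|e_k\|^2\le\varsigma$. Otherwise, $e_k-e_{k-1}$ is conditionally an average of $q$ independent centered terms, and

$$
\mathbb E\|e_k\|^2\le\mathbb E\|e_{k-1}\|^2+\frac{L^2}q\,\mathbb E\|p_{k-1}\|^2 .
$$

Each step enters fewer than $q$ of the unrolled bounds. Therefore

$$
\sum_{k<K}\mathbb E\|e_k\|^2\le L^2\sum_{k<K}\mathbb E\|p_k\|^2+K\varsigma .
$$

Sum (5), take expectations, and use this inequality to eliminate the $p_k$. The claim follows from $F_0-F_K\le\Delta$. ∎

**Proof of Theorem 1.** Condition on the main loop and on the chosen $k$, and drop the index $k$ from $Q,\varphi,\Gamma,v,e$. Put $\mathcal E=Q(\tilde\xi)-\min Q$. Step 3 gives $\mathbb E\,\mathcal E\le\Gamma/(8\Lambda^2)$.

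Let $\bar L=8L\Lambda^2$. The proximal gradient step satisfies

$$
Q(\hat\xi)\le Q(\tilde\xi)-\tfrac{\bar L}2\|\hat\xi-\tilde\xi\|^2,\qquad r:=(\bar LI-\nabla^2\varphi)(\tilde\xi-\hat\xi)\in\partial Q(\hat\xi).
$$

Since $0\preceq\nabla^2\varphi\preceq\bar LI$, we get $\|r\|^2\le2\bar L\mathcal E$.

Define $|\xi|^2=\|C\xi\|^2+\|\xi\|^2$, and let $\xi^*$ minimize $Q$. Then $Q(\xi)-\min Q\ge2L|\xi-\xi^*|^2$ for all $\xi$. Applying this at $0$ and at $\hat\xi$ gives $|\hat\xi|^2\le(\Gamma+\mathcal E)/L$.

The output is feasible. We have $A^T\hat z=v-Pv+4LC\hat\xi$, so

$$
\|\nabla f(\hat x)-A^T\hat z\|\le5L\|C\hat\xi\|+\|e\|+\|Pv\| .
$$

Also $B_j^T\hat z=-C_j^T(v+4LC\hat\xi)$. Thus $r\in\partial Q(\hat\xi)$ gives

$$
\operatorname{dist}\big(B_j^T\hat z,\partial g_j(\hat y_j)\big)\le\|r_j-4L\hat\xi_j\| .
$$

Squaring and adding,

$$
\begin{aligned}
\mathcal R&\le75L^2|\hat\xi|^2+2\|r\|^2+3\|e\|^2+3\|Pv\|^2\\
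&\le75L(\Gamma+\mathcal E)+32L\Lambda^2\mathcal E+3\|e\|^2+3\|Pv\|^2 .
\end{aligned}
$$

The conditional expectation is at most $90L\Gamma+3\|e\|^2+3\|Pv\|^2\le180L\Phi_k$. Lemma 2 now yields

$$
\mathbb E\,\mathcal R\le180\,(L\Delta/K+\varsigma)\le\epsilon .
$$

The algorithm runs HALVE $K+\lceil\log_2(8\Lambda^2)\rceil$ times and makes $m$ further block calls. It makes at most $n\lceil K/q\rceil+2qK$ IFO calls, with $b_1$ in place of $n$ online. This gives the stated costs.

For the deterministic variant, use the sweep version with $q=1$. Then $e_k=0$, and (5) gives $\Phi_k\le F_k-F_{k+1}$. Evaluate every $F_k$, at $m$ block calls and $n$ IFO calls each. In Step 3, choose the $k$ with the smallest decrease. It satisfies $\Phi_k\le\Delta/K$, and the same argument applies. ∎

### A.2. The Lower Bounds

**Proof of Lemma 3.** The pairs of slots in the $h_1$ terms of (2) are disjoint. So the $h_6$ terms and the $h_1$ terms have gradients that are $1$-Lipschitz and $8$-Lipschitz respectively, with norms at most $6\sqrt T$ and $4\sqrt{2T}$.

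Next, $h_1(u)\le\|u\|$ and $4(\|x^{t,0}\|+\|x^{t,w}\|)\le6\|x^t\|$. Hence

$$
\bar f(x)\ge\sum_t\big(h_6(x^t)-6\|x^t\|\big)-4\ge-18T-4 .
$$

Since $\bar f(0)=-2$, the gap is at most $20T$.

Now suppose that the residual is at most $\varepsilon_0^2$.

*Step 1: the blocks lie in the cone of the atoms.* Choose $p_j\in\partial\bar g_j(y_j)$ such that $r_j=p_j+\beta z$ satisfies $\sum_j\|r_j\|^2\le\varepsilon_0^2$. Then

$$
\|p_j\|\le\beta(12\sqrt T+\varepsilon_0)+\varepsilon_0<M .
$$

The vector $y_j$ is normal to $W_j$ at $p_j$, and the ball constraint is inactive there. So $y_j$ is a nonnegative combination of atoms. Consequently

$$
\bar x:=\beta\sum_jy_j=\sum_e\alpha_ea_e\quad\text{with all }\alpha_e\ge0,\qquad \|\nabla\bar f(\bar x)-z\|\le9\varepsilon_0+\varepsilon_0=10\varepsilon_0 .
$$

In particular, $\bar x^{t,w}=b_tu_{tw}$ with $b_t=\alpha_{tw}/\sqrt w\ge0$. Also $\bar x^{t,0}$ is a nonnegative multiple of $u_{(t-1)w}$. Put $b_0=1$. It suffices to show that $b_{t-1}\ge1$ implies $b_t\ge1$.

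*Step 2: a test direction.* Fix $t$, write $e(k)=(t-1)w+k$, and set

$$
\pi=\sum_{k=1}^wc_ka_{e(k)},\qquad c_k=\sqrt w+\frac{k-1}{\sqrt w}\in(0,2\sqrt w].
$$

The vector $\pi$ is supported on stage $t$. Its entries are $u_{(t-1)w}$ in slot $0$, $-u_{e(k)}/\sqrt w$ in slot $k$ for $0<k<w$, and $(2-1/w)u_{tw}$ in slot $w$.

Thus $\|\pi\|^2\le6$. The vector $\pi$ is orthogonal to every atom except $a_{tw}$, and $\langle\pi,a_{tw}\rangle=(3-1/w)/\sqrt w$. It follows that $\langle\bar x,\pi\rangle=(3-1/w)b_t$.

Assume $b_{t-1}\ge1$. At most three terms of (2) contribute to $\langle\nabla\bar f(\bar x),\pi\rangle$.

- The gradient $\nabla h_6(\bar x^t)$ is $\bar x^t$ times a number in $(0,1]$. It contributes at most $3b_t$.
- The argument $\bar x^{t,0}+\bar x^{t-1,w}$ is $u_{(t-1)w}$ times a number at least $1$. Its term contributes exactly $-4$.
- For $t<T$, the argument $\bar x^{t+1,0}+\bar x^{t,w}$ is a nonnegative multiple of $u_{tw}$. Its term contributes at most $0$.

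Therefore

$$
\langle\nabla\bar f(\bar x),\pi\rangle\le3b_t-4. \tag{6}
$$

*Step 3: the multiplier along the test direction.* For $j\in S_e$ we have $\langle p_j,a_e\rangle\le\tau$, so $\beta\langle z,a_e\rangle\ge\langle r_j,a_e\rangle-\tau$. Average over $j\in S_{e(k)}$, multiply by $c_k$, and sum over $k$:

$$
\beta\langle z,\pi\rangle\ge\frac1s\sum_j\langle r_j,\pi_j\rangle-2\tau w^{3/2},\qquad \pi_j=\sum_{k:\ j\in S_{e(k)}}c_ka_{e(k)} .
$$

The atoms of one block are orthogonal, and each atom has $s$ holders. Hence $\sum_j\|\pi_j\|^2\le8sw^2$. By Cauchy–Schwarz and $w\le6\beta\sqrt s$,

$$
\langle z,\pi\rangle\ge-\frac{\sqrt8\,w}{\beta\sqrt s}\,\varepsilon_0-\varepsilon_0\ge-18\varepsilon_0 .
$$

So $\langle\nabla\bar f(\bar x),\pi\rangle\ge-(18+10\sqrt6)\varepsilon_0>-1$. With (6), this gives $b_t\ge1$. ∎

**Proof of Theorem 2.**

*Step 1: parameters.* Put

$$
r=\Lambda^2/\kappa^2,\qquad \mu=\max\{1,\lfloor r/2\rfloor\},\qquad \beta=\min\{\kappa,\Lambda/\sqrt2\},\qquad V=\lfloor m/(2\mu)\rfloor .
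$$

Then $V\ge1$, $V\mu\ge m/4$, $\mu\ge r/4$, $\beta\in[\kappa/2,\kappa]$ and $\beta\sqrt{2\mu}\le\Lambda$. Take $s=\lceil\mu/2\rceil$ in case (a) and $s=1$ in case (b). Set

$$
T=\Big\lfloor\frac N{2\cdot10^6}\Big\rfloor,\qquad J=\Big\lfloor\frac{V\mu Tw}{16}\Big\rfloor,\qquad D=2+\Big\lceil\frac{4JTwM^2}{\tau^2}\Big\rceil .
$$

We have $V\mu Tw/16\ge m\kappa\sqrt s\,T/32$ and $T\ge N/(4\cdot10^6)$. In case (a), $\kappa\sqrt s\ge\Lambda/3$. So in both cases the algorithm makes at most $J$ calls. By padding, assume that it makes exactly $J$.

Form the direct sum of $V$ group problems, and give leftover blocks $B_j=0$ and $g_j=0$. Then $\|C_j\|\le\beta$ and $\|C\|=\beta\sqrt{2\mu}$, so Assumption 4 holds. The residual $\bar{\mathcal R}$ of this problem is the sum of the group residuals.

In every group, draw $u_1,\dots,u_{Tw}$ independently and uniformly from the sphere. In case (b), also draw the single holder of each atom independently and uniformly from its team.

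*Step 2: a simulated oracle.* Each group keeps a counter $\ell$, initially $0$, and a list, initially empty. Suppose block $j$ of the group is called. If $\ell<Tw$, block $j$ is in the team of $\ell+1$, and $j$ is not on the list, the call is *accepted* or *refused* as follows.

- In case (a), accept if the list has $\mu-s$ members. Then define $S_{\ell+1}$ as the team minus the list.
- In case (b), accept if $j$ is the holder of atom $\ell+1$.

A refusal adds $j$ to the list. An acceptance increases $\ell$ by one and empties the list. Other calls change nothing.

After this update, answer the call using the support function $\bar g_j^{\,\ell}$ of the set $W_j^\ell$, obtained from (3) by keeping only the atoms $e\le\ell$.

In case (a), complete the instance after the run by a fixed rule. Choose $S_{\ell+1}$ among the team members not on the list, and choose each later $S_e$ within its team.

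At every call, with $\ell$ the updated counter, we have

$$
j\notin S_{\ell+1}\qquad\text{whenever }\ell<Tw. \tag{7}
$$

Indeed, $j$ is either on the list or in the other team. The latter includes an accepted call, since $j$ then belongs to the team of $\ell$.

The completed instance does not depend on the algorithm's coins. In case (b), it was drawn in advance. A deterministic algorithm has no coins. For a fixed-order algorithm, the sets $S_e$ depend only on the order.

*Step 3: the simulation is usually correct.* Attach a witness $p\in\partial\bar g_j^{\,\ell}(y)$ to each call. For a subproblem with answer $y$, take $p=-\nabla\psi(y)$. For an evaluation at $y$, take the subgradient of least norm.

Suppose $p\in W_j$. Since $W_j\subseteq W_j^\ell$, it follows that $\bar g_j(y)=\langle p,y\rangle=\bar g_j^{\,\ell}(y)$ and $p\in\partial\bar g_j(y)$. The simulated answer is then the true one, because subproblems have unique minimizers.

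By (7), $p\notin W_j$ requires $\langle p,a_e\rangle>\tau$ for some $e\ge\ell+2$. Such an atom involves only vectors $u_i$ with $i>\ell$. The simulation has not used these vectors, so conditionally on its history they remain independent and uniform. Thus

$$
\mathbb E\big[\langle p,a_e\rangle^2\mid\text{history}\big]\le M^2/D .
$$

Apply Markov's inequality and a union bound over all calls and all $e\ge\ell+2$. With probability at least $1-JTwM^2/(D\tau^2)\ge3/4$, every answer is correct. On this event the real and simulated runs coincide.

*Step 4: most groups are unfinished.* In case (a), each acceptance uses at least $\lfloor\mu/2\rfloor+1\ge\mu/2$ calls. So there are at most $2J/\mu$ acceptances.

In case (b), at most $2J/\mu$ acceptances occur with a list of length at least $\mu/2$. Conditionally on the history, the next holder is uniform among the unlisted members of its team. So a call made with a shorter list is accepted with probability at most $2/\mu$.

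In both cases the expected number of acceptances is at most $4J/\mu$. The expected number of groups that reach $\ell=Tw$ is therefore at most $4J/(\mu Tw)\le V/4$.

In every other group, $u_{Tw}$ is conditionally uniform given the simulated run and its output. Almost surely, slot $(T,w)$ of that group's $\sum_jy_j$ is not a positive multiple of $u_{Tw}$. By Lemma 3, its residual exceeds $\varepsilon_0^2$.

Discarding the event that the two runs differ removes at most $V/4$ groups in expectation. The real output therefore satisfies

$$
\mathbb E\,\bar{\mathcal R}\ge\varepsilon_0^2\Big(\frac{3V}4-\frac V4\Big)=\frac V{5000}.
$$

Since the instance is independent of the coins, some fixed instance satisfies the same inequality.

*Step 5: scaling.* Define $\sigma>0$ by $(L\sigma/9)^2V=10^4\epsilon$. Replace each of the functions $F=\bar f,\bar g_j$ by $\frac{L\sigma^2}9F(\cdot/\sigma)$, and multiply the constraint by $L/9$. This leaves the $C_j$ unchanged. Block calls to the two problems correspond one to one, and

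$$
\mathcal R(\sigma x,\sigma y,\sigma z)=(L\sigma/9)^2\,\bar{\mathcal R}(x,y,z).
$$

Hence $\mathbb E\,\mathcal R\ge2\epsilon$.

By Lemma 3, the scaled loss is $L$-smooth. Its initial gap is at most

$$
\frac{L\sigma^2}9\cdot20TV=1.8\cdot10^6\,\frac{T\epsilon}L\le\Delta ,
$$

and its squared gradient norm is at most $1.44\cdot10^6\,T\epsilon\le L\Delta$. The regularizers are minimized at the origin, so Assumptions 1–3 hold.

Finally, if $m$ is even and $\Lambda=\kappa\sqrt m$, then $2\mu=m$, $V=1$ and $\beta=\kappa$. ∎

### A.3. The Existing Stochastic ADMMs

**Proof of Lemma 4.** Since $\|\Pi\|\le1$, every unit vector satisfies the bound $2$. If $\omega<2\phi$, then $80/(m\omega)>2$ and we are done. So assume $\omega\ge2\phi$.

Let $R$ be the rotation by $\phi$ and $U=\operatorname{diag}(1,1-\omega)$. Then $I-\omega t_jt_j^T=R^jUR^{-j}$ and $R^m=I$. Hence $\Pi=(UR^{-1})^m$. The characteristic polynomial of $UR^{-1}$ is

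$$
\chi(\lambda)=(\lambda-1)(\lambda-1+\omega)+(2-\omega)(1-\cos\phi)\lambda .
$$

Put $d=2\phi^2/\omega\le\omega/2$. Then $\chi(1)\ge0$ and $\chi(1-d)\le-d\omega/2+\phi^2=0$. So there is a real eigenvalue $\lambda\in[1-d,1]$. A unit eigenvector $v$ satisfies

$$
\|v-\Pi v\|=1-\lambda^m\le md=\frac{8\pi^2}{m\omega}<\frac{80}{m\omega}.\qquad∎
$$

**Proof of Theorem 3.** Let $g_j$ be the indicator of the line spanned by $t_j$, and start at $x_0=0$, $y^0=0$. Take $v$ from Lemma 4 and put

$$
\vartheta=\min\Big\{2,\frac{80}{m\omega}\Big\},\qquad \zeta=\sqrt{\frac{4\epsilon}{\kappa^2m}},\qquad z_0=\zeta v,\qquad p=\frac{\Pi z_0-z_0}\rho,\qquad a=z_0-\frac p\eta .
$$

Then $\|p\|\le\vartheta\zeta/\rho$. Since $\rho\eta\ge4$, we have $\|a\|\le3\zeta/2$, and so $\|a\|^2\le3\epsilon$.

Let every loss be $f_i(x)=F(\langle a,x\rangle)$, where

$$
F(0)=0,\qquad F'(t)=\min\big\{1,\max\{0,\ t/\Delta+3/2\}\big\}.
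$$

The initial gap is $\Delta$, and the gradient norm is at most $\|a\|$. The smoothness constant is $\|a\|^2/\Delta\le3\epsilon/\Delta\le L$. The gradient equals $a$ wherever $\langle a,x\rangle\ge-\Delta/2$.

Let $K_0=\rho\kappa^2m\Delta/(12\vartheta\epsilon)$, which is the bound in the theorem. Since $\|a\|\|p\|\le6\vartheta\epsilon/(\rho\kappa^2m)$, we have $\nabla f_i(kp)=a$ for $0\le k\le K_0$. We claim that for these $k$,

$$
x_k=\kappa\sum_jy_j^k=kp,\qquad z_k=z_0 .
$$

This holds for $k=0$. Suppose it holds up to $k$. Every gradient evaluated so far equals $a$, so each of the four estimators gives $v_k=a$.

During the sweep, $\mathcal L_\rho$ equals $g(y)+\frac\rho2\|e\|^2$ up to a constant, where $e=\kappa\sum_jy_j-x_k+z_k/\rho$. Block $j$ moves by $\alpha t_j$, where $\alpha$ minimizes $\frac\rho2\|e+\kappa\alpha t_j\|^2+\frac\theta2\alpha^2$. This replaces $e$ by $(I-\omega t_jt_j^T)e$.

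The sweep thus takes $e$ from $z_0/\rho$ to $\Pi z_0/\rho$, and it increases $\kappa\sum_jy_j$ by $p$. Because $a+p/\eta=z_0$, the pair $x_{k+1}=(k+1)p$, $z_{k+1}=z_0$ is the unique solution of (4). This proves the claim.

Finally, $\partial g_j(y_j^k)$ is the line orthogonal to $t_j$, and $\sum_jt_jt_j^T=\frac m2I$. Hence, for all $k\le K_0$,

$$
\mathcal R(x_k,y^k,z_k)\ge\kappa^2\sum_j\langle z_0,t_j\rangle^2=\frac{\kappa^2m\zeta^2}2=2\epsilon.\qquad∎
$$
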